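\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Orig}{\textbf{LP-URST}}
\newcommand{\Poly}{\textbf{LP-Poly}}
\newcommand{\Conc}{\textbf{LP-Conc}}
\newcommand{\Deg}{\textbf{LP-Deg}}

\title{Integrality Gaps for Node-weighted Steiner Problems:\\ Submodular Prizes and Digraphs with Bounded Root Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo and Delfaraz (2022) obtain bicriteria algorithms for node-weighted Steiner problems by rounding flow-based linear programs. They ask whether these programs allow better ratios and whether their method for submodular prizes extends to digraphs. They also suggest adding side constraints. We prove integrality gaps for (i) monotone submodular prizes and (ii) one side constraint, a bound on the degree of the root.

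In \emph{scenario (i)}, every node is within distance $B$ of the root, the budget $B$ may be exceeded by a factor $1+\eps\le2$, and $k$ of the $n$ nodes have positive prize. We show that their relaxation has gap $\Omega(n)$, so their rounding theorem for it is false. We repair it by separating the prize variables from the capacities. On undirected graphs the repaired program has worst-case gap $\Omega(\sqrt{k/\eps})$ and $O(\sqrt{k\log n/\eps})$. Our main result is that on digraphs its worst-case gap is $\Theta(k^{2/3}/\eps^{1/3})$. For fixed $\eps$, the tight instances have size quasi-polynomial in $k$, and a variant has gap $\Omega(n^{0.53})$. Hence the square-root guarantee for this program does not extend to digraphs. With the concave closure in place of the polymatroid constraints, the worst-case gap is $\Theta(\sqrt{k/\eps})$ on both graphs and digraphs.

In \emph{scenario (ii)}, the root of a directed Steiner tree may have at most $h$ children. For every $\delta>0$ the flow relaxation has gap at least $(n/h)^{1-\delta}$, even if the degree bound may be violated by a small power of $n/h$ and only half of the terminals must be reached. For $h\le\sqrt n$ this nearly matches the rounding of D'Angelo and Delfaraz. For $h=1$, any fixed fraction less than one of the terminals can be reached at $o(n)$ times the fractional cost.
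\end{abstract}

\section{Introduction}

Node-weighted Steiner problems ask for a tree that contains a given root and balances the cost of its nodes against the prize it collects. The \emph{budgeted} version bounds the cost, the \emph{quota} version prescribes the prize, and the \emph{Steiner} version prescribes a set of terminals. The usual relaxation gives each node $v$ a capacity $x_v$ and requires that the root can send $x_v$ units of flow to $v$ within these capacities. For undirected graphs and additive prizes it gives polylogarithmic bicriteria guarantees~\cite{GMNS}.

D'Angelo and Delfaraz~\cite{DD22} applied this relaxation to digraphs, and to undirected graphs with submodular prizes. Their conclusion raises three points: whether the ratios are best possible for flow-based programs, whether the submodular technique works in digraphs, and what can be done when other constraints are added. We study these points in two scenarios. All our lower bounds concern relaxations; none is a hardness of approximation result.

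\subsection{Submodular Prizes}

To handle a submodular prize $p$, the program of~\cite{DD22} credits node $v$ with the prize $p(\{v\})x_v$ and requires these credits to lie in the polymatroid of $p$. A node of an optimal tree may then be forced to have a tiny value $x_v$ although it has to relay flow. To compensate, all capacities are multiplied by $n$. We call this program \Orig.

\paragraph{Undirected graphs.} The ratio stated in~\cite{DD22} is $O(\sqrt n\log n/\eps^3)$ with budget violation $1+\eps$. We show that the factor $n$ in the capacities makes the gap of \Orig{} linear in $n$. The repair is to let the credit be a separate variable $y_v\le p(\{v\})x_v$ and to drop the factor $n$. For the resulting program, \Poly, the argument of~\cite{DD22} is valid, and its exponent $1/2$ is optimal.

\paragraph{Directed graphs.} On digraphs the exponent of \Poly{} in the number $k$ of nodes with positive prize is exactly $2/3$. In the total number of nodes it is at least $0.53$. For additive prizes the gap on digraphs is $\tilde O(\sqrt n)$~\cite{DD25}. Thus directed arcs alone, or submodular prizes alone, cost at most a square root up to logarithms, while together they cost polynomially more. The loss comes from the polymatroid constraints: the program \Conc, which uses the concave closure of $p$, has gap $\Theta(\sqrt k)$ on digraphs for fixed $\eps$.

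\subsection{Directed Graphs and Bounded Root Degree}

For directed Steiner tree, the algorithm of~\cite{DD22} buys all nodes of large capacity and joins a hitting set of the remaining nodes to the root. It loses a factor $O(\sqrt n\log n)$. The best lower bound we know of in the literature for this relaxation is $\Omega(n^{0.0418})$~\cite{LL}.

We add a single constraint: the root has at most $h$ children. This models a forest grown from at most $h$ sources. The same algorithm then loses a factor $O(\log n)$ in the degree and, for $h\le\sqrt n$, a factor $O((n/h)\log n)$ in the cost. We show that the exponent of $n/h$ cannot be improved. In particular, the loss of about $\sqrt n$ is necessary when $h$ is about $\sqrt n$, and the gap is almost linear when $h=1$.

\subsection{Summary of the Results}

For submodular prizes we treat every budget violation $1+\sigma$ with $\sigma>0$. Small $\sigma$ is the regime of the budgeted problem, and large $\sigma$ is that of the quota problem. Table~\ref{tab} lists the bounds.

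\begin{table}[ht]
\centering
\caption{Worst-case gaps. In the first four rows all nodes are within distance $B$ of the root, the budget violation is $1+\sigma$, $\lambda=\max\{\sigma,\sqrt\sigma\}$, and $k$ is large in terms of $\sigma$. In the last row $h\le\sqrt n$, $\delta>0$ is arbitrary, and the degree bound may be violated by a factor $O(\log n)$.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Program & Graphs & Lower bound & Upper bound\\ \hline
\Orig & undirected & $\Omega(n/(1+\sigma))$ & $n$ (trivial)\\
\Poly & undirected & $\Omega(\sqrt{k/\sigma})$ & $O(\sqrt{k\log n/\sigma})$\\
\Poly & directed & $\Omega((k/\lambda)^{2/3})$; $\Omega(n^{0.53})$ for fixed $\sigma$ & $O((k/\lambda)^{2/3})$\\
\Conc & both & $\Omega(\sqrt k/\lambda)$ & $O(\sqrt k/\lambda)$\\
\Deg & directed & $(n/h)^{1-\delta}$ & $O((n/h)\log n)$\\ \hline
\end{tabular}
\end{table}

\subsection{Further Related Work}

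Zosin and Khuller~\cite{ZK} gave an $\Omega(\sqrt k)$ gap for directed Steiner tree with $k$ terminals, on graphs of size exponential in $\sqrt k$. Li and Laekhanukit~\cite{LL} isolated the layered template behind it and obtained a gap polynomial in $n$. Both of our directed constructions use this template and its way of counting the terminals of a tree. We instantiate it once with weak designs~\cite{NW,RRV} and once with the Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov~\cite{AMS}. The latter authors already related their graphs to directed Steiner tree, by ruling out a rounding scheme proposed by Vempala. Their second construction, like our first, selects coordinates according to codewords. Polynomial gaps for directed Steiner forest appear in~\cite{BHT}.

Bateni, Hajiaghayi and Liaghat~\cite{BHL} showed that the budgeted flow relaxation has unbounded gap when no violation is allowed. In a later paper, D'Angelo and Delfaraz~\cite{DD25} obtained the ratio $O(\sqrt n\log^2 n/\eps^2)$ for additive prizes on digraphs. They also handle explicitly given coverage functions, using a program that has a node for each element and therefore differs from \Poly.

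Other methods can beat the gaps proved here. Examples are recursive greedy algorithms~\cite{CCC,GN}, the radius-sensitive algorithm of~\cite{CGKUW} for trees with a bounded number of edges, and the larger extended formulations of~\cite{Tight}. For recent hardness results see~\cite{Hard}.

\section{Notation and problem statement}

Let $[s]=\{1,\dots,s\}$. We are given a digraph $D=(V,A)$ with $n$ nodes, a root $r$ and costs $c_v\ge0$. An undirected graph is treated as a digraph with both orientations of each edge. A \emph{tree} is an out-tree rooted at $r$, and we identify it with its node set. For $z\in\mathbb R^V$ we write $z(S)=\sum_{v\in S}z_v$.

Let $dist(u,v)$ be the least cost of a path from $u$ to $v$, including both ends, and let $d(u,v)=dist(u,v)-c_u$. The set of simple paths from $r$ to $v$ is $\mathcal P_v$.

\paragraph{Submodular prizes.} We are given a budget $B>0$ and a monotone submodular function $p$ with $p(\emptyset)=0$. Put $p_v=p(\{v\})$, $K=\{v:p_v>0\}$ and $k=|K|\ge1$. As in~\cite{DD22}, instances are \emph{$B$-proper}: $dist(r,v)\le B$ for all $v$. Let $X$ be the set of $x\in[0,1]^V$ for which there are flows $f\ge0$ with
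\begin{align}
\textstyle\sum_{P\in\mathcal P_v}f^v_P&=x_v &&\forall v\ne r,\label{c1}\\
\textstyle\sum_{P\in\mathcal P_v:\,w\in P}f^v_P&\le x_w &&\forall v\ne r,\ w\in V,\label{c2}\\
\textstyle\sum_{v}c_vx_v&\le B.\label{c3}
\end{align}
We consider three programs.
\begin{enumerate}
\item \Orig{} maximizes $\sum_vp_vx_v$ over $x\in[0,1]^V$, subject to $\sum_{v\in S}p_vx_v\le p(S)$ for all $S\subseteq V$, and to \eqref{c1}--\eqref{c3} with the right side of \eqref{c2} replaced by $nx_w$.
\item \Poly{} maximizes $y(V)$ subject to $x\in X$, $0\le y_v\le p_vx_v$ for all $v$, and $y(S)\le p(S)$ for all $S\subseteq V$.
\item \Conc{} maximizes $\E\,p(S)$ over $x\in X$ and random sets $S$ with $\Pr[v\in S]\le x_v$ for all $v$.
\end{enumerate}
By Jensen's inequality, maximizing any concave extension of $p$ over $X$ gives at least the value of \Conc.

For $S\subseteq V$, let $y^S$ be the vector of marginal values of the elements of $S$ in a fixed order, extended by zeros. Submodularity and monotonicity give
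\begin{equation}\label{greedy}
0\le y^S_v\le p_v,\qquad y^S(V)=p(S),\qquad y^S(U)\le p(U)\quad\forall U\subseteq V.
\end{equation}
Taking $y=\E\,y^S$ shows that the value of \Poly{} is at least that of \Conc. Both are relaxations, since the indicator vector of a tree of cost at most $B$ lies in $X$.

For $\sigma\ge0$, let $\OPT_\sigma$ be the largest prize of a tree of cost at most $(1+\sigma)B$. By $B$-properness, $p_v\le\OPT_\sigma$ for all $v$. The \emph{$\sigma$-gap} of a program is its value divided by $\OPT_\sigma$. For $\sigma>0$ we write
\[
\eps=\min\{\sigma,1\},\qquad\mu=\max\{\sigma,1\},\qquad\lambda=\mu\sqrt\eps=\max\{\sigma,\sqrt\sigma\},
\]
so that $\sigma=\eps\mu$.

\paragraph{Bounded root degree.} Here $K\subseteq V\setminus\{r\}$ is a set of $k$ terminals and $h\in[n]$. The out-neighbors of $r$ are called \emph{gates} and form a set $\Gamma$. We assume that $r$ has cost zero and no entering arc. We also assume that each gate has cost zero, is not a terminal, and is entered only from $r$; subdividing the arcs that leave $r$ ensures this. The degree of $r$ in a tree is then the number of gates in the tree.

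The program \Deg{} minimizes $\sum_vc_vx_v$ over $x\in[0,1]^V$. It requires $x(\Gamma)\le h$ and, for every terminal $t$, a unit flow $f^t$ from $r$ to $t$ that satisfies \eqref{c2}.

\section{Results and Techniques}

\subsection{Submodular Prizes}

Our main result is the following.

\begin{theorem}\label{th:dir}
Let $\sigma>0$. On every $B$-proper digraph, the $\sigma$-gap of \Poly{} is at most $1+(7k/\lambda)^{2/3}$. Conversely, each of the following holds for an infinite family of $B$-proper acyclic instances in which $p$ is a weighted coverage function.
\begin{enumerate}
\item[(a)] The $\sigma$-gap is at least $(k/\lambda)^{2/3}/47$. For fixed $\sigma$, these instances have $n=k^{O(\log k)}$.
\item[(b)] For fixed $\sigma$ and a fixed integer $q\ge2$, the $\sigma$-gap is $\Omega(k^{2/3-1/q})$ and $n=O(k^{q+1})$.
\item[(c)] For fixed $\sigma$, the $\sigma$-gap is $\Omega(n^{0.53})$.
\end{enumerate}
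\end{theorem}

The upper bound rests on an inequality that involves no submodularity. For every $x\in X$ and every weight vector $y\ge0$, some tree of cost at most $2B$ has weight $\Omega\big((\sum_vx_vy_v^2)^{1/2}\big)$. In \Poly{} we have $x_v\ge y_v/\OPT_\sigma$, so the inequality bounds the $\ell_3$-norm of $y$. Passing to the $\ell_1$-norm costs $k^{2/3}$.

The lower bound combines two effects. First, we give all prize nodes a common element of weight one. A tree collects this element only once, but it lets the program earn a credit $\tau$ at a node of capacity only $\tau$. Second, we place the prize nodes below many copies of a directed gadget in which flows share capacity much better than trees share nodes. The gadget has a parameter that trades its size against its gap.

The same inequality, and two small examples, settle the other cases.

\begin{theorem}\label{th:conc}
Let $\sigma>0$. On every $B$-proper digraph, the $\sigma$-gap of \Conc{} is at most $1+7\sqrt k/\lambda$. For infinitely many $k$, it is at least $\sqrt k/(4\lambda)$ on a $B$-proper undirected tree with $O(k)$ nodes.
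\end{theorem}

\begin{theorem}\label{th:undir}
Let $\sigma>0$. On $B$-proper undirected graphs, the $\sigma$-gap of \Poly{} is $O(1+\sqrt{k\log n/\sigma})$. For infinitely many $k$, it is at least $\frac14\sqrt{k/\sigma}$ on a $B$-proper undirected tree with $O(k)$ nodes.
\end{theorem}

\subsection{Bounded Root Degree}

\begin{theorem}\label{th:deg}
The following statements hold for \Deg.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is $\gamma>0$ with the following property. For every $h\ge1$ there are instances with $n/h$ arbitrarily large and a feasible solution of cost $\Lambda>0$, in which every tree with at most $(n/h)^\gamma h$ gates and at least $k/2$ terminals costs at least $(n/h)^{1-\delta}\Lambda$.
\item[(b)] If there is a feasible solution of cost $\Lambda$, then some tree contains all terminals, has at most $\lceil4h\ln n\rceil$ gates, and costs at most $(n/h+2\lceil4h\ln n\rceil)\Lambda$.
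\item[(c)] Let $h=1$ and $\eta\in(0,1)$, and let $n$ be large enough in terms of $\eta$. If there is a feasible solution of cost $\Lambda$, then some tree has one gate, contains at least $(1-\eta)k$ terminals, and costs at most $\eta n\Lambda$.
\end{enumerate}
\end{theorem}

Part (b) is the algorithm of~\cite{DD22} with a different threshold. For (a), we take a nearly complete graph whose edges split into few induced matchings, and create one node of unit cost for each matching. The fractional solution uses such a node for all edges of its matching at once, whereas a tree gains only one new terminal from it. Part (c) uses the triangle removal lemma to show that the loss cannot be linear when a constant fraction of the terminals may be dropped.

\section{Undirected Rooted Submodular Trees}

We begin with the examples that need no directed arcs. In all of them $B=1$, $c_r=0$ and $x_r=1$.

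Theorem~6.2 of~\cite{DD22} states that a solution of \Orig{} of value $Q$ can be rounded to one of two trees. The first has prize at least $Q/2$ and cost $O(B\sqrt n\ln n)$. The second has prize at least $Q/(2\sqrt n)$ and cost at most $\max_v dist(r,v)$.

\begin{proposition}\label{pr:orig}
For every odd $n\ge3$, there is a $B$-proper undirected tree with additive prizes on which \Orig{} has $\sigma$-gap at least $(n-1)/(2+2\sigma)$. For large $n$, neither of the two trees above exists in this instance.
\end{proposition}

\begin{proof}
Let $n=2s+1$. Attach $s$ paths $r,u_i,v_i$ to the root. Each $u_i$ has cost $1$ and prize $0$, and each $v_i$ has cost $0$ and prize $1$. Set $x_{u_i}=1/n$ and $x_{v_i}=1$. The unit flow to $v_i$ respects the capacity $nx_{u_i}=1$, and the total cost is $s/n\le1$. So $x$ is feasible and has value $Q=s$. All distances from $r$ are at most $1$, and the prize of every tree is at most its cost. Both assertions follow.
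\end{proof}

The proof in~\cite{DD22} scales $x$ by $\sqrt n$ and treats the result as a fractional Steiner tree, which overlooks the factor $n$ in the capacities. The ratio announced there is nevertheless attainable by a randomized algorithm (Corollary~\ref{co:alg}).

The next example is a version of the folklore instance of disjoint stars.

\begin{lemma}\label{lm:stars}
For every $\sigma>0$ and infinitely many $k$, there is a $B$-proper undirected tree with $O(k)$ nodes on which \Conc{} has $\sigma$-gap at least $\sqrt k/(4\lambda)$.
\end{lemma}

\begin{proof}
Let $s\ge2$ be an integer and $b=\lceil(s-1)/\eps\rceil$, so that $s/(2\eps)\le b\le s/\eps$. The root has one child $u_0$, of cost $1-\eps$. Below $u_0$ are $b$ centers of cost $\eps$, each with $s$ leaves of cost zero. Let $p(S)$ be the number of centers that have a leaf in $S$. Then $k=bs\le s^2/\eps$.

Set $x_v=1/s$ for all $v\ne r$. The cost is $(1-\eps+\eps b)/s\le1$, so $x\in X$. Choosing one uniformly random leaf of each center shows that \Conc{} has value at least $b$.

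A tree of cost at most $1+\sigma$ contains at most $(\sigma+\eps)/\eps\le2\mu$ centers. The gap is therefore at least $s/(4\eps\mu)\ge\sqrt k/(4\lambda)$.
\end{proof}

For the upper bound we use two known results.
\begin{itemize}
\item If $z\in[0,1]^V$ supports a unit flow from $r$ to each node of a set $U$ in an undirected graph, then some tree containing $U$ costs $O(\log n)\sum_vc_vz_v$~\cite{GMNS}.
\item For $0<C\le c(T)$, a tree $T$ can be covered by at most $5c(T)/C$ subtrees, each of cost at most $C$ when its own root is not counted~\cite[Lemma~4.3]{DDG}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:undir}]
For the upper bound we follow~\cite{DD22}. Let $(x,y)$ be feasible. Since $y(V)\le k\,\OPT_\sigma$, we may assume that $\tau=\sqrt{\log n/(\sigma k)}$ is at most $1$. Let $U=\{v\in K:x_v\ge\tau\}$. Then $y(V\setminus U)\le k\tau\,\OPT_\sigma$.

The vector with entries $\min\{1,x_v/\tau\}$ supports a unit flow to each node of $U$. Hence some tree of cost $O(B\log n/\tau)$ contains $U$. Cover it by subtrees with $C=\sigma B$ (or keep it whole if it costs less than $C$), and join each subtree to $r$ by a shortest path. This covers $U$ by $O(1+\log n/(\tau\sigma))$ trees of cost at most $(1+\sigma)B$. Each of them has $y$-weight at most $\OPT_\sigma$, and the bound follows.

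For $\sigma\le1$, the lower bound follows from Lemma~\ref{lm:stars}. For $\sigma>1$, take $k\ge\sigma$ and $\tau=1/\sqrt{\sigma k}$. Consider a star with center $r$ and a set $K$ of $k$ leaves, each of cost $1/(\tau k)\le1$. Let
\begin{equation}\label{prize}
p(S)=\min\{1,|S\cap K|\}+\tau|S\cap K|.
\end{equation}
Setting $x_v=y_v=\tau$ on the leaves gives a feasible solution of value $\sqrt{k/\sigma}$. A tree of cost at most $1+\sigma\le2\sigma$ has at most $2/\tau$ leaves, so its prize is at most $3$.
\end{proof}

Taking $\sigma=k/49$ in the star shows that collecting half of the value of \Poly{} can require cost $\Omega(kB)$. For \Conc, cost $(1+7\sqrt k)B$ always suffices, by Theorem~\ref{th:conc}.

\section{Directed Rooted Submodular Trees}

In this section we prove Theorems~\ref{th:dir} and~\ref{th:conc} in three steps.
\begin{enumerate}
\item We find a tree whose weight dominates a weighted $\ell_2$-norm, and derive the upper bounds.
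\item We build a three-layer gadget in which flows are cheap and trees are expensive.
\item We attach the prize function~\eqref{prize} to many copies of the gadget and choose the parameters.
\end{enumerate}

\paragraph{Finding a good tree from a fractional solution.} The candidate trees below are the bunches of Charikar et al.~\cite{CCC}. We compare them with $x$ by packing balls around the weighted nodes.

\begin{lemma}\label{lm:l2}
Let $D$ be $B$-proper, $x\in X$, $y\in\mathbb R^V_{\ge0}$ and $\eps\in(0,1]$. One can find in polynomial time a tree $T$ with $c(T)\le(1+\eps)B$ and
\[
\sum_{v\in V}x_vy_v^2\le\frac3\eps\,y(T)^2.
\]
\end{lemma}

\begin{proof}
For each $w\in V$, list the nodes $v$ that are reachable from $w$ and have $y_v>0$, in nondecreasing order of $d(w,v)/y_v$. Consider any prefix $I$ of this list, possibly empty, with $\sum_{v\in I}d(w,v)\le\eps B$. It defines a \emph{candidate}: a tree spanning a shortest path from $r$ to $w$ and shortest paths from $w$ to the nodes of $I$. Every candidate costs at most $(1+\eps)B$.

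Let $T$ be a candidate of largest weight $Y=y(T)$. The empty prefixes show that $y_v\le Y$ for all $v$, so we may assume $Y>0$. Define
\[
\rho_v=\frac{\eps By_v}{2Y},\qquad N(w)=\{v:d(w,v)<\rho_v\}.
\]

We claim that $y(N(w))\le Y$ for every $w$. The set $N(w)$ is a prefix of the list of $w$. If its weight exceeds $Y$, let $I\subseteq N(w)$ be the shortest prefix with $y(I)>Y$. Then $y(I)\le2Y$, so $\sum_{v\in I}d(w,v)\le\sum_{v\in I}\rho_v\le\eps B$. Thus $I$ defines a candidate heavier than $T$, a contradiction.

Now let $v\notin N(r)$ with $y_v>0$, and let $P\in\mathcal P_v$. Let $u$ be the last node of $P$ with $d(u,v)\ge\rho_v$. It exists because $d(r,v)\ge\rho_v$, and it differs from $v$. The nodes $w$ after $u$ all satisfy $v\in N(w)$, and their total cost is at least $d(u,v)\ge\rho_v$. Multiplying by $f^v_P$, summing over $P$, and using \eqref{c1} and \eqref{c2}, we get
\[
x_v\rho_v\le\sum_{w:\,v\in N(w)}c_wx_w.
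\]
Multiplying by $y_v$ and summing over $v$ gives
\[
\frac{\eps B}{2Y}\sum_{v\notin N(r)}x_vy_v^2\le\sum_wc_wx_w\,y(N(w))\le BY.
\]
Finally, $\sum_{v\in N(r)}x_vy_v^2\le Y\cdot y(N(r))\le Y^2$. The whole sum is thus at most $(1+2/\eps)Y^2\le3Y^2/\eps$.
\end{proof}

\begin{lemma}\label{lm:l2gen}
Let $D$ be $B$-proper, $x\in X$, $y\in\mathbb R^V_{\ge0}$ and $\sigma>0$. There is a tree $T$ with $c(T)\le(1+\sigma)B$ and $\sum_{v\notin T}x_vy_v^2\le(7y(T)/\lambda)^2$.
\end{lemma}

\begin{proof}
For $\sigma\le1$ this follows from Lemma~\ref{lm:l2}. For $\sigma>1$, let $j=\lfloor(1+\sigma)/2\rfloor\ge\sigma/4$. Apply Lemma~\ref{lm:l2} with $\eps=1$ a total of $j$ times, each time setting to zero the weights of the nodes already covered. Let $T$ span the union of the $j$ trees, so $c(T)\le2jB\le(1+\sigma)B$.

Put $\Phi=\sum_{v\notin T}x_vy_v^2$. Each round collects new weight at least $\sqrt{\Phi/3}$. Hence $\Phi\le3y(T)^2/j^2\le48y(T)^2/\sigma^2$.
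\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:dir}]
Let $(x,y)$ be feasible for \Poly{} and let $T$ be given by Lemma~\ref{lm:l2gen}. We have $y(T)\le p(T)\le\OPT_\sigma$ and $y_v\le p_vx_v\le\OPT_\sigma\, x_v$. Therefore
\[
\sum_{v\notin T}y_v^3\le\OPT_\sigma\sum_{v\notin T}x_vy_v^2\le(7/\lambda)^2\,\OPT_\sigma^3.
\]
Since $y$ vanishes outside $K$, H\"older's inequality gives $y(V\setminus T)\le(7k/\lambda)^{2/3}\OPT_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
The lower bound is Lemma~\ref{lm:stars}. For the upper bound, let $x$ and the random set $S$ be feasible for \Conc. Put $Z_S=\sum_{v\in S\cap K}1/x_v$, which is almost surely finite and satisfies $\E\,Z_S\le k$.

Apply Lemma~\ref{lm:l2gen} to $y^S$. By \eqref{greedy}, the resulting tree has $y^S(T)\le\OPT_\sigma$. By the Cauchy--Schwarz inequality,
\[
p(S)=y^S(T)+y^S(V\setminus T)\le\big(1+7\sqrt{Z_S}/\lambda\big)\OPT_\sigma.
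\]
Take expectations and use $\E\sqrt{Z_S}\le\sqrt k$.
\end{proof}

\begin{corollary}\label{co:alg}
Let $\eps\in(0,1]$. Given a $B$-proper digraph and a value oracle for $p$, a randomized polynomial time algorithm finds, with constant probability, a tree of cost at most $(1+\eps)B$ and prize $\Omega(\sqrt{\eps/k})\,\OPT_0$.
\end{corollary}

\begin{proof}
Linear functions can be optimized over the down-closure of $X$ in polynomial time. Hence the continuous greedy algorithm~\cite{CCPV} finds, with high probability, a point $x\in X$ and a product distribution of $S$ with marginals at most $x$ such that $\E\,p(S)=\Omega(\OPT_0)$.

Let $T_S$ be the tree that Lemma~\ref{lm:l2} returns for $y^S$, and let $L^2=\E\,p(T_S)^2$. Cauchy--Schwarz gives $p(S)\le\sqrt{3Z_S/\eps}\;p(T_S)$, and applying it again gives $\E\,p(S)\le\sqrt{3k/\eps}\,L$.

If some $p_v$ is at least $L$, a shortest path to $v$ is good enough. Otherwise $p(T_S)\le kL$ always holds, so $p(T_S)\ge L/2$ with probability at least $3/(4k^2)$. We output the best of the shortest paths and of $k^2$ independent samples of $T_S$.
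\end{proof}

\paragraph{The gadget.} Fix integers $q\ge2$ and $M$, and put
\[
W=2^M,\qquad s=W^{q-1},\qquad\alpha=\left\lfloor\frac12\Big(\frac{2q}{q+1}\Big)^{M/2}\right\rfloor.
\]
We take $M$ large enough that $\alpha\ge1$. Note that
\begin{equation}\label{alpha}
4\alpha^2(1+1/q)^M\le W.
\end{equation}
Let $\Omega_0=[M]\times[q]$ be an array with $M$ rows. A \emph{transversal} is a subset of $\Omega_0$ with one cell in each row. The next claim is the standard random construction of a weak design.

\begin{claim}\label{cl:design}
There are transversals $L_1,\dots,L_\alpha$ such that $\sum_{j\ne i}2^{|L_i\cap L_j|}\le W/\alpha$ for all $i\in[\alpha]$.
\end{claim}

\begin{proof}
Draw $2\alpha$ transversals independently and uniformly. For $i\ne j$ we have $\E\,2^{|L_i\cap L_j|}=(1+1/q)^M$. By \eqref{alpha}, the sum for a given $i$ has expectation at most $W/(2\alpha)$. It therefore exceeds $W/\alpha$ with probability at most $1/2$. In some outcome at least $\alpha$ indices satisfy the bound, and we keep $\alpha$ of them.
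\end{proof}

The gadget has three disjoint layers.
\begin{itemize}
\item The first layer consists of the $\alpha s$ pairs $(i,u)$ with $i\in[\alpha]$ and $u\in\{0,1\}^{\Omega_0\setminus L_i}$.
\item The second layer consists of the $Ws$ arrays $z\in\{0,1\}^{\Omega_0}$.
\item The third layer consists of the $\alpha W$ pairs $(i,w)$ with $i\in[\alpha]$ and $w\in\{0,1\}^{L_i}$.
\end{itemize}
For every array $z$ and every $i\in[\alpha]$ there are arcs
\[
(i,z|_{\Omega_0\setminus L_i})\longrightarrow z\longrightarrow(i,z|_{L_i}).
\]

\begin{lemma}\label{lm:gadget}
The gadget has the following properties.
\begin{enumerate}
\item[(1)] Each third-layer node is the end of $s$ paths that start in the first layer and are otherwise node-disjoint.
\item[(2)] A forest of out-trees rooted in the first layer, with $g$ nodes in the first layer and $g'$ in the second, has at most $gW/\alpha+g'$ nodes in the third.
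\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $(i,w)$. For each $u\in\{0,1\}^{\Omega_0\setminus L_i}$, let $z$ be the array that extends both $u$ and $w$. The $s$ paths $(i,u),z,(i,w)$ share only their last node.

(2) For a first-layer node $a=(i,u)$, let $J_a$ be the set of third-layer nodes $(j,w)$ such that $j\ne i$ and $w$ agrees with $u$ on $L_j\setminus L_i$. By Claim~\ref{cl:design},
\[
|J_a|=\sum_{j\ne i}2^{|L_i\cap L_j|}\le W/\alpha.
\]
If $z$ is an out-neighbor of $a$, then every out-neighbor of $z$ except $(i,z|_{L_i})$ lies in $J_a$. So each second-layer node of the forest has at most one child outside the set $J_a$ of its own parent $a$.
\end{proof}

\paragraph{The instance.} Let $m\ge1$ be a further integer parameter, and put
\[
\tau=\frac{\alpha}{\mu Wm},\qquad R=\left\lfloor\frac{1}{2\eps\alpha\tau}\right\rfloor=\left\lfloor\frac{\mu Wm}{2\eps\alpha^2}\right\rfloor.
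\]
By \eqref{alpha}, $\tau\le1/4$ and $R\ge2$.

Take $R$ disjoint copies of the gadget. The root has a single arc, to a node $u_0$, and $u_0$ has an arc to every first-layer node. Each third-layer node has arcs to $m$ private leaves. The node $u_0$ costs $1-\eps$, first-layer nodes cost $\eps/2$, and second-layer nodes cost $\eps\alpha/(2W)$. All other nodes cost zero. With $B=1$, the instance is $B$-proper.

Let $K$ be the set of leaves and define $p$ by \eqref{prize}, with the present value of $\tau$. This is a weighted coverage function: each leaf covers a common element of weight $1$ and a private element of weight $\tau$. We have
\begin{equation}\label{size}
k=R\alpha Wm\le\frac{\mu W^2m^2}{2\eps\alpha},\qquad n\le2+k+3RW^q.
\end{equation}

\begin{lemma}\label{lm:gap}
The $\sigma$-gap of \Poly{} on this instance is at least $Wm/(20\eps)$.
\end{lemma}

\begin{proof}
Set $x_r=1$. Set $x_v=\tau/s$ on the first two layers, and $x_v=\tau$ on $u_0$, on the third layer and on the leaves. A third-layer node or a leaf receives its flow by sending $\tau/s$ along each of the paths of Lemma~\ref{lm:gadget}(1). Every other node receives its flow along a single path. The cost is
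\[
(1-\eps)\tau+R\,\frac\tau s\Big(\alpha s\,\frac\eps2+Ws\,\frac{\eps\alpha}{2W}\Big)=(1-\eps)\tau+R\eps\alpha\tau\le\frac14+\frac12.
\]
Hence $x\in X$.

Set $y_v=\tau$ on the leaves and $y_v=0$ elsewhere. On a leaf, $y_v\le(1+\tau)\tau=p_vx_v$. Also $y(S)=\tau|S\cap K|\le p(S)$ for all $S$. So $(x,y)$ is feasible. Since $R\ge\mu Wm/(4\eps\alpha^2)$, its value is
\[
\tau k=\frac{R\alpha^2}{\mu}\ge\frac{Wm}{4\eps}.
\]

Now consider a tree of cost at most $1+\sigma$ that contains a leaf, and hence contains $u_0$. Let it have $g$ first-layer nodes and $g'$ second-layer nodes over all copies. Then
\[
\frac\eps2\Big(g+\frac{g'\alpha}{W}\Big)\le\sigma+\eps\le2\eps\mu,
\]
so $gW/\alpha+g'\le4\mu W/\alpha$. By Lemma~\ref{lm:gadget}(2), the tree has at most $4\mu Wm/\alpha=4/\tau$ leaves. Its prize is therefore at most $5$.
\end{proof}

It remains to choose $q$ and $m$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:dir}]
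In each case we let $M$ tend to infinity. Note that $k\ge W$.

(a) Take $m=1$ and $q=M\ge4$. Since $(1+1/M)^M\le e$, we have $\alpha\ge\frac14\sqrt{W/e}\ge\sqrt W/7$. By \eqref{size}, $k/\lambda\le3.5\,(W/\eps)^{3/2}$. By Lemma~\ref{lm:gap}, the gap is at least
\[
\frac{W}{20\eps}\ge\frac{(k/\lambda)^{2/3}}{20\cdot3.5^{2/3}}\ge\frac{(k/\lambda)^{2/3}}{47}.
\]
For fixed $\sigma$ we have $n=2^{O(M^2)}=k^{O(\log k)}$.

(b) Take $m=1$ and keep $q$ fixed. Then $\alpha=\Theta(W^{1/2-\beta})$, where $\beta=\frac12\log_2(1+1/q)\le1/q$. Thus $k=O(W^{3/2+\beta})$, and the gap is $\Omega(W)=\Omega(k^{2/3-1/q})$. Since $R=O(W)$, we get $n=O(W^{q+1})=O(k^{q+1})$.

(c) Take $q=2$ and $m=\lceil W/\alpha\rceil$. Then $\alpha=\Theta(W^\kappa)$, where $\kappa=\frac12\log_2(4/3)<0.2076$ and $\kappa>0.2075$. We have $R=O(W^2/\alpha^3)$ and $k=O(RW^2)$, so $n=O(W^4/\alpha^3)$. The gap is $\Omega(W^2/\alpha)$, which is $\Omega(n^{(2-\kappa)/(4-3\kappa)})$. The exponent exceeds $0.53$.
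\end{proof}

\section{Directed Steiner Tree with Bounded Root Degree}

We now prove Theorem~\ref{th:deg}.

\paragraph{The lower bound.} A matching is \emph{induced} if the vertices it covers span no other edge. We use the following result.

\begin{theorem}[{\cite[Theorem~2.6]{AMS}}]\label{th:ams}
For every $\delta'>0$ there is $\kappa\in(0,1)$ such that, for infinitely many $N$, some graph on $N$ vertices misses at most $N^{2-\kappa}$ edges and its edge set is a disjoint union of at most $N^{1+\delta'}$ induced matchings.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:deg}(a)]
Let $H$ be such a graph for $\delta'=\delta/4$. For a vertex $a$ of $H$, let $J_a$ be the set of vertices not adjacent to $a$, including $a$ itself. Since $\sum_a|J_a|\le3N^{2-\kappa}$, the set $U=\{a:|J_a|\le6N^{1-\kappa}\}$ has at least $N/2$ elements.

A \emph{block} has a gate $g_a$ for each $a\in U$, a terminal $t_v$ for each vertex $v$ of $H$, and a node $b_F$ for each matching $F$ of the decomposition. The nodes $b_F$ cost $1$ and all others cost zero. The arcs are
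\begin{itemize}
\item $g_a\to t_v$ whenever $v\in J_a$;
\item $g_a\to b_F$ whenever $F$ covers $a$;
\item $b_F\to t_v$ whenever $F$ covers $v$.
\end{itemize}
The instance consists of the root and $h$ disjoint blocks. Thus $k=hN$ and $N\le n/h\le4N^{1+\delta'}$.

Give capacity $1/|U|$ to all gates and matching nodes, and capacity $1$ to the root and the terminals. Then $x(\Gamma)=h$, and the cost $\Lambda$ satisfies $0<\Lambda\le2hN^{\delta'}$.

The terminal $t_v$ receives $1/|U|$ units through each gate $g_a$ of its block. This flow uses the direct arc if $v\in J_a$. Otherwise it passes through $b_F$, where $F$ is the matching that contains the edge $av$. Distinct edges at $v$ lie in distinct matchings, so the capacities are respected.

Consider a tree with $g$ gates and cost $C$, that is, with $C$ matching nodes. Suppose that $b_F$ has parent $g_a$. Since $F$ is induced, all vertices covered by $F$ except the partner of $a$ lie in $J_a$. Hence the tree has at most $6gN^{1-\kappa}+C$ terminals. If $g\le hN^\kappa/24$ and the tree has at least $hN/2$ terminals, then
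\[
C\ge\frac{hN}{4}\ge\frac{N^{1-\delta/4}}{8}\,\Lambda.
\]
Put $\gamma=\kappa/3$. For $N$ large in terms of $\delta$ alone, we have $(n/h)^\gamma\le N^\kappa/24$ and $(n/h)^{1-\delta}\le4N^{1-3\delta/4}\le N^{1-\delta/4}/8$. This proves (a).
\end{proof}

\paragraph{The upper bounds.} Fix a feasible solution $x$ of cost $\Lambda$ and a threshold $\theta>0$. A node $v\notin\Gamma\cup\{r\}$ is \emph{heavy} if $x_v\ge\theta$. The heavy nodes cost at most $\Lambda/\theta$ in total.

Write $w\leadsto t$ if there is a path from $w$ to $t$ all of whose nodes after $w$ are heavy. The \emph{anchor} of a path from $r$ to a terminal $t$ is its last node $w$ that is not heavy. The path contains exactly one gate, so $w\ne r$, and clearly $w\leadsto t$. By \eqref{c2}, a path drawn according to $f^t$ has expected cost at most $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{th:deg}(b)]
Take $\theta=h/n$. For each terminal $t$, paths of cost at most $2\Lambda$ carry at least half of $f^t$. Let $X_t$ be the set of their anchors, so that $x(X_t)\ge1/2$. The union of the sets $X_t$ has capacity at most $h+n\theta=2h$.

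Sample $\lceil4h\ln n\rceil$ nodes of this union independently, in proportion to $x$. Each $X_t$ is missed with probability at most $1/n$. Since $k<n$, some sample meets every $X_t$. Join each sampled node to $r$ by a shortest path, which costs at most $2\Lambda$ and uses one gate. Every terminal can then be reached by adding heavy nodes.
\end{proof}

For (c) we need the triangle removal lemma of Ruzsa and Szemer\'edi~\cite{RS} in weighted form. Appendix~\ref{app} derives it from the usual statement.

\begin{lemma}\label{lm:removal}
For every $\xi>0$ there is $\xi'>0$ with the following property. Take a finite tripartite graph with a probability measure of full support on each part. Suppose that its triangles have product measure at most $\xi'$. Then some set of edges meets every triangle and has product measure at most $\xi$ between each pair of parts.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:deg}(c)]
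Discard the gates of capacity zero from $\Gamma$; they carry no flow. Take $\theta=4/(\eta n)$ and $\nu=\eta^2n/4$. Say that a node $w$ is \emph{near} a gate $a$ if $d(a,w)\le2\Lambda/\eta$.

For each gate $a$, run the following procedure. Start with the set $Z_a$ of terminals $t$ for which $a\leadsto t$ fails. As long as some node $w$ near $a$ satisfies $w\leadsto t$ for at least $k/\nu$ terminals $t\in Z_a$, select $w$ and delete these terminals from $Z_a$.

At most $\nu$ nodes are selected. So there is a tree whose only gate is $a$, which contains all terminals outside the final set $Z_a$, and which costs at most
\[
\Lambda/\theta+\nu\cdot2\Lambda/\eta\le\eta n\Lambda.
\]
It suffices to show that $|Z_a|\le\eta k$ for some gate $a$. Suppose not.

Choose a uniformly random terminal $t$, and then a path $P$ according to $f^t$. Let $a$ be the gate of $P$ and $w$ its anchor. Each terminal receives one unit of flow and $x(\Gamma)\le1$, so each flow saturates every gate. Hence $a$ has distribution $(x_a)_{a\in\Gamma}$ and is independent of $t$.

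Let $\mathcal E$ be the event that $t\in Z_a$ and $P$ costs at most $2\Lambda/\eta$. By independence and Markov's inequality, $\Pr[\mathcal E]\ge\eta/2$. On $\mathcal E$ the anchor $w$ is not the gate, because $a\leadsto t$ fails, and therefore $x_w<\theta$.

Form a tripartite graph on copies of $\Gamma$, $V$ and $K$. Give $\Gamma$ the measure $x$ and the other two parts the uniform measure. Join $a$ to $w$ if $w$ is near $a$, join $w$ to $t$ if $w\leadsto t$, and join $a$ to $t$ if $t\in Z_a$. On $\mathcal E$, the random triple $(a,w,t)$ is a triangle.

By the stopping rule, each edge $aw$ lies in fewer than $k/\nu$ triangles. The triangles thus have measure at most $1/\nu$, which tends to zero as $n$ grows. For large $n$, Lemma~\ref{lm:removal} with $\xi=\eta^3/20$ gives a set $F$ of edges that meets every triangle. We bound the three ways in which the random triple can meet $F$.
\begin{itemize}
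\item By independence, $\Pr[at\in F]\le\xi$.
\item A fixed pair $(w,t)$ occurs together with $\mathcal E$ with probability at most $\theta/k$. The set $F$ has at most $\xi nk$ such pairs, so $\Pr[\mathcal E,\ wt\in F]\le\xi n\theta=4\xi/\eta$.
\item A fixed pair $(a,w)$ occurs together with $\mathcal E$ only if $t$ is one of fewer than $k/\nu$ terminals. By independence this has probability at most $x_a/\nu$. Since $\sum_{aw\in F}x_a\le\xi n$, we get $\Pr[\mathcal E,\ aw\in F]\le\xi n/\nu=4\xi/\eta^2$.
\end{itemize}
Thus $\Pr[\mathcal E]\le9\xi/\eta^2<\eta/2$, a contradiction.
\end{proof}

\section{Conclusion}

After the repair, the polymatroid relaxation suggested by~\cite{DD22} has exponent $1/2$ in $k$ on undirected graphs and exponent $2/3$ on digraphs. The concave closure restores the exponent $1/2$, and no concave extension over the same flow polytope does better. With a bound $h\le\sqrt n$ on the root degree, rounding by a threshold and a hitting set achieves the optimal exponent of $n/h$.

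Three questions remain open here. We have not determined the exponent of \Poly{} on digraphs in terms of $n$; our bounds place it between $0.53$ and $2/3$. On undirected graphs a factor $\sqrt{\log n}$ separates our bounds. Finally, Theorem~\ref{th:deg}(a) uses the degree constraint in an essential way, and it does not settle the gap of the unconstrained directed Steiner tree relaxation.

\appendix
\section{Proof of Lemma~\ref{lm:removal}}\label{app}

The usual removal lemma says that for every $\zeta>0$ there is $\zeta'>0$ such that a tripartite graph with parts of size $N$ and at most $\zeta'N^3$ triangles can be made triangle-free by deleting at most $\zeta N^2$ edges. Take $\zeta=\xi/12$ and $\xi'=\zeta'/8$.

Replace the three measures by rational probability measures that are within a factor $2$ of them at every vertex. Replace each vertex by a number of copies proportional to its new weight, so that all three parts have the same size $N$. The resulting graph has at most $8\xi'N^3=\zeta'N^3$ triangles. Delete at most $\zeta N^2$ edges to destroy them.

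Let $F$ consist of the original edges that lost at least a third of their copies. If no edge of an original triangle were in $F$, a random copy of that triangle would survive with positive probability. So $F$ meets every triangle. Between any two parts, $F$ has measure at most $3\zeta$ under the new weights, and hence at most $12\zeta=\xi$ under the original ones. \qed

\end{document}
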